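\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dif}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bt}{\mathbf t}
\newcommand{\HH}{(\mathbf H)}
\newcommand{\OO}{(\mathbf O)}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title[A capacity criterion for supercritical stable SDEs]
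{A capacity criterion for supercritical stable SDEs and the convergence of EM schemes for their invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For one-dimensional SDEs with continuous dissipative drift and multiplicative $\alpha$-stable noise, $\alpha\in(0,1)$, we give a necessary and sufficient condition for uniqueness of the invariant measure. It is an Osgood-type condition involving a nonlinear Riesz capacity of the zeros of the drift. It requires no H\"older regularity, and it implies that the invariant measures of the Euler--Maruyama scheme converge. For additive noise the same condition decides well-posedness: either pathwise uniqueness holds from all but countably many points, or uniqueness in law fails from every point. In every dimension and for every $\gamma<1-\alpha$, we construct a $\gamma$-H\"older dissipative drift for which the invariant measures of the scheme have no limit.
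\end{abstract}

\maketitle

\section{Introduction}

A common way to sample a probability law is to realize it as the invariant measure $\mu$ of a stochastic differential equation (SDE) and to run the Euler--Maruyama (EM) scheme. For heavy-tailed laws it is natural to drive the equation by an $\alpha$-stable process $L$:
\begin{equation}\label{sde}
\dif X_t=b(X_t)\dif t+\sigma(X_{t-})\dif L_t .
\end{equation}
The scheme with step size $\eta$ is
\begin{equation}\label{em}
Y_{k+1}=Y_k+\eta b(Y_k)+\sigma(Y_k)(L_{\eta(k+1)}-L_{\eta k}),
\end{equation}
and what it samples is its own invariant measure $\mu_\eta$. Chen, Xu, Zhang and Zhang \cite{CXZZ} ask whether $\mu_\eta$ approximates $\mu$, and how fast. For $\alpha\in(\frac12,2)$ they obtain a rate when $b$ is dissipative and the coefficients are $\gamma$-H\"older with $\gamma>(1-\alpha)_+$.

In the supercritical case $\alpha<1$, the \emph{balance condition} $\gamma>1-\alpha$ is the standard hypothesis. It is regarded as sharp because of an example of Tanaka, Tsuchiya and Watanabe \cite{TTW}: if $b(x)=\sgn(x)|x|^\gamma$ with $\gamma<1-\alpha$, several solutions start from $0$. That example concerns a single initial point and says nothing about invariant measures. So two basic questions remain:
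\begin{itemize}
\item For which drifts does \eqref{sde} determine its invariant measure?
\item Is the balance condition needed for $\mu_\eta$ to converge?
\end{itemize}
We answer the first question for all continuous drifts in dimension one, and the second in every dimension.

From now on $\alpha\in(0,1)$. Unless stated otherwise the state space is $\R$, and $L$ is symmetric with L\'evy measure $|z|^{-1-\alpha}\dif z$. We use the following assumption.
\begin{enumerate}
\item[$\HH$] The functions $b,\sigma$ are continuous, and there are $\kappa_0,\kappa_1,\kappa_2>0$ such that
$$
\kappa_0^{-1}\le\sigma(x)\le\kappa_0,\quad |b(x)|\le\kappa_0(1+|x|),\quad xb(x)\le-\kappa_1x^2+\kappa_2 .
$$
\end{enumerate}
Put $\Theta:=(\alpha,\kappa_0,\kappa_1,\kappa_2)$ and $Z=Z(b):=\{b=0\}$. The generator of \eqref{sde} is
$$
\mathscr Lf=bf'-\sigma^\alpha\Lambda f,\qquad
\Lambda f(x):=\int_\R\frac{f(x)-f(x+z)}{|z|^{1+\alpha}}\dif z .
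$$
A probability measure $\mu$ is \emph{invariant} if $\mu(\mathscr Lf)=0$ for all $f\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, these are the marginals of the stationary solutions of the martingale problem. Under $\HH$, $\mu_\eta$ exists and is unique for small $\eta$. The family $(\mu_\eta)$ is tight, and its limit points as $\eta\to0$ are invariant (Lemma \ref{A}).

\subsection{Main results}

The relevant measure of size is the Riesz capacity $C_{\frac23(1-\alpha),\frac32}$:
$$
\cp(E):=\inf\Big\{\int_\R\varphi^{3/2}\dif x:\ \varphi\ge0,\ \ \varphi*|\cdot|^{-\frac{1+2\alpha}3}\ge1\text{ on }E\Big\}.
$$
An interval of length $r$ has capacity $c_\alpha r^\alpha$, which is the time the noise needs to leave it. Sets of $\sigma$-finite $\alpha$-dimensional Hausdorff measure have capacity zero. Compact sets of Hausdorff dimension larger than $\alpha$ have positive capacity (see \cite[Chapter 5]{AH}).

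Write $b_\pm:=\max(\pm b,0)$ and $1/0:=\infty$. The \emph{crossing times} of a compact set $F$ are
\begin{equation}\label{time}
\bt_\pm(F):=\inf\Big\{\cp(U)+\int_{V\setminus U}\frac{\dif x}{b_\pm(x)}:\ U,V\text{ open},\ F\subset V\Big\}.
\end{equation}
Thus a neighbourhood $V$ of $F$ is crossed in a given direction, the part $U$ by the noise and the rest by the drift. Our criterion is the following.
\begin{enumerate}
\item[$\OO$] Every compact $F\subset Z$ with $\cp(F)>0$ satisfies $\bt_+(F)>0$ and $\bt_-(F)>0$.
\end{enumerate}

\begin{theorem}\label{T1}
Suppose $\HH$. Then \eqref{sde} has exactly one invariant measure $\mu$ if and only if $\OO$ holds. In that case $\mu_\eta\to\mu$ weakly as $\eta\to0$.
\end{theorem}

Weak convergence is the same as convergence in the Wasserstein metric $\mathcal W_{\bf d}$ of \cite{CXZZ}, where ${\bf d}(x,y)=|x-y|^\gamma\wedge1$. The next result shows that $\OO$ also governs the initial value problem, with or without dissipativity.

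\begin{theorem}\label{T2}
Let $\sigma\equiv1$ and let $b$ be continuous with at most linear growth.
\begin{enumerate}[(i)]
\item If $\OO$ holds, then \eqref{sde} has a pathwise unique strong solution for all but countably many initial points.
\item If $\OO$ fails, then for every initial point \eqref{sde} has two strong solutions with different laws.
\end{enumerate}
\end{theorem}

When uniqueness fails, one might hope that the scheme selects one of the invariant measures. In general it does not.

\begin{theorem}\label{T3}
\begin{enumerate}[(i)]
\item Let $E\subset\R$ be compact and nonempty. Then $\mu_\eta$ converges weakly for all $(b,\sigma)$ satisfying $\HH$ and $Z(b)\subset E$ if and only if $\cp(E)=0$.
\item Let $d\ge1$ and $\gamma\in(0,1-\alpha)$, and let $L$ be a rotationally invariant $\alpha$-stable process in $\R^d$. There are a positive multiple $\sigma$ of the identity and a drift $b:\R^d\to\R^d$ with
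$$
|b(x)-b(y)|\le\kappa_0(|x-y|^\gamma+|x-y|),\qquad\langle x,b(x)\rangle\le-\kappa_1|x|^2+\kappa_2,
$$
such that $\mu_\eta$ has no weak limit as $\eta\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition $\OO$ holds if $\cp(Z)=0$. In particular it holds for every continuous drift with countably many zeros, however rough. It also holds if $|b|\le C\dist(\cdot,Z)^{1-\alpha}$ locally. It fails if $b$ is comparable to $\dist(\cdot,F)^\gamma$ near a self-similar Cantor set $F$ of dimension $s\in(\alpha,1-\gamma)$. See Appendix \ref{B}. The example of \cite{TTW} shows that the exceptional set in Theorem \ref{T2}(i) can be nonempty.
\end{remark}

\begin{remark}
By Theorem \ref{T3}(ii), the exponent $1-\alpha$ in the hypotheses of \cite{CXZZ} cannot be lowered in any dimension, even if one asks only for convergence. The criterion $\OO$ itself is one-dimensional, and we claim no rate in Theorem \ref{T1}.
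\end{remark}

\subsection{Related work and new ingredients}

Under the balance condition, weak well-posedness was proved in \cite{Ku,CZZ}, heat kernel and gradient bounds in \cite{MZ}, and ergodicity in \cite{ZZ}. Rates for $\mu_\eta$ appear in \cite{CDSX,CXZZ,JZ}; see \cite{JM} for recent weak error bounds with singular drifts. To our knowledge, no general uniqueness theorem was available below the threshold $1-\alpha$, and there was no example with several invariant measures or with non-convergent $\mu_\eta$.

Exact uniqueness criteria are known for driftless equations on the line. They are due to Engelbert and Schmidt \cite{ES} for Brownian noise, and to Baguley, D\"oring and Kyprianou \cite{BDK} for stable noise with $\alpha<1$. Both rest on a time change, which cannot remove a drift. Without noise, a solution of $\dot x=b(x)$ may lose a singular amount of time on the zeros of $b$ \cite{Bi}. The same mechanism lies behind the weak Sard property of Alberti, Bianchini and Crippa \cite{ABC}. Condition $\OO$ can be read as describing when this mechanism survives the noise.

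As in \cite{CXZZ}, we test an invariant measure $\rho$ against a solution $u$ of a Stein/Poisson equation. There the main work is to prove H\"older estimates for $u$. Here $\rho$ and $u'$ are only measures, and positivity takes the place of regularity. On the line $\Lambda u=K*u'$, where $K$ is the signed Riesz kernel of homogeneity $-\alpha$. The three-point symmetrization of $K$ is positive when $\alpha<1$. This fact is due to Prat \cite{Pr}, following Melnikov's curvature method \cite{Me}. Mateu, Prat and Verdera \cite{MPV} used it to identify the capacity attached to $K$ with $\cp$.

Our main step is to apply the symmetrization to the triple formed by $\rho$, $u'$ and a test measure. This bounds the error in Stein's identity by a capacity, with a constant independent of the drift (Theorem \ref{key}). The proof of Theorem \ref{T3} uses another feature of the case $\alpha<1$. The noise in one step is much smaller than $\eta$, so the chain can be locked to a sparse set on which the drift is atypically slow.

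\subsection{Organization and notation}

Section \ref{S2} treats the Stein/Poisson equation, and Section \ref{S3} proves the three theorems. Appendix \ref{AA} contains the ergodic estimates for the scheme. Appendix \ref{B} checks $\OO$ in examples.

Measures are positive unless called signed, and $\|m\|$ is the total mass. We identify a function with the measure of which it is the density. We write $|E|$ for Lebesgue measure, $E^\delta$ for the open $\delta$-neighbourhood of $E$, and $[g]_\alpha$ for the $\alpha$-H\"older seminorm. We put $m_\eps:=m*\phi_\eps$, where $\phi$ is a smooth even probability density supported in $(-1,1)$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants.

\section{The nonlocal Stein/Poisson equation with continuous drift}\label{S2}

\subsection{Riesz transforms and capacity}

In this subsection the constants depend only on $\alpha$. Put
$$
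K(x):=\frac{\sgn x}{\alpha|x|^\alpha},\qquad Km:=K*m,\qquad Im:=|K|*m .
$$
By Fubini's theorem, $\Lambda f=Kf'$ whenever $f'$ is bounded with compact support. Also $\int Km\,\dif\nu=-\int K\nu\,\dif m$ whenever $\int Im\,\dif\nu<\infty$.

A finite measure $m$ is \emph{admissible} if $|Km|\le1$ a.e. The Wolff potential and the energy of a measure $m$ are
$$
W^m(x):=\int_0^\infty\frac{m((x-r,x+r))^2}{r^{2\alpha+1}}\dif r,\qquad
\cE(m):=\iiint\frac{\dif m^{\otimes3}}{\diam\{x,y,z\}^{2\alpha}}\asymp\int W^m\dif m .
$$
We use three known facts.
\begin{enumerate}[(C1)]
\item The capacity is monotone, countably subadditive and outer regular. The capacity of an open set is the supremum of the capacities of its compact subsets \cite[Chapter 2]{AH}.
\item Wolff's inequality \cite[Theorem 4.5.4]{AH} gives $m(A)^3\lesssim\cp(A)^2\cE(m)$ for every Borel set $A$ and every $m$ of finite energy.
\item Every compact set $E$ carries an admissible $m$ with $\|m\|\gtrsim\cp(E)$. See the main theorem and Theorem 1.1 of \cite{MPV}, or \cite[Theorem 4.7]{ENV}.
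\end{enumerate}

For an odd kernel $k$ let
$$
p_k(x,y,z):=k(x-y)k(x-z)+k(y-x)k(y-z)+k(z-x)k(z-y).
$$
If three distinct points have consecutive gaps $a$ and $c$, then
\begin{equation}\label{prat}
p_K(x,y,z)=\frac{a^\alpha+c^\alpha-(a+c)^\alpha}{\alpha^2(ac(a+c))^\alpha}\asymp\diam\{x,y,z\}^{-2\alpha}>0 .
\end{equation}
This is Prat's inequality \cite{Pr} on the line.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item If $m$ is admissible, then $\cE(m)\lesssim\|m\|$. If moreover $m(A)\ge\|m\|/2$, then $\|m\|\lesssim\cp(A)$.
\item For each open set $G$ there is an admissible $m\in C_c^\infty(G)$ with $\|m\|\gtrsim\cp(G)\wedge1$. If $A$ is a Borel set with $|G\setminus A|=0$, then $\cp(G)\wedge1\lesssim\cp(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{prat}, $\cE(m_\eps)\lesssim3\int(Km_\eps)^2\dif m_\eps\le3\|m\|$. Lower semicontinuity gives the first claim in (i), and (C2) gives the second. For (ii), apply (C3) to a large compact subset of $G$ and mollify. The resulting measure is absolutely continuous, hence carried by $A$, and (i) applies.
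\end{proof}

The next lemma provides our test measures. It is essential that they are positive.

\begin{lemma}\label{test}
Let $U$ be open and $E\subset U$ compact. There are smooth, bounded, integrable functions $\tau_\pm\ge0$ such that
$$
K\tau_\pm=\pm1\text{ on }E,\qquad|K\tau_\pm|\le1\text{ on }\R,\qquad\|\tau_\pm\|\lesssim\cp(U).
$$
\end{lemma}

\begin{proof}
By reflection it is enough to find $\tau_+$, and we may assume $E\ne\emptyset$. Let $E'\subset U$ be a compact neighbourhood of $E$. Let $f:\R\to[-1,1]$ be continuous, with $f=1$ near $E$ and $f=-1$ outside $E'$.

The operator $K$ is bounded and skew-symmetric on $L^2(-n,n)$, so $n^{-1}+K$ is coercive. Take $n$ large. The Lions--Stampacchia theorem \cite{LS}, applied on the cone of nonnegative functions, gives $\tau_n\ge0$ with
\begin{equation}\label{lcp}
n^{-1}\tau_n+K\tau_n\ge f\ \text{ on }(-n,n),\qquad\text{with equality on }\{\tau_n>0\}.
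\end{equation}
Thus $\tau_n=n(f-K\tau_n)_+$ on $(-n,n)$, and $\tau_n\neq0$. Finitely many applications of Young's inequality show that $\tau_n$ is bounded. Hence $K\tau_n$ is continuous on $\R$, and $K\tau_n\le f\le1$ on $S_n:=\supp\tau_n$.

Since $K'<0$ away from the origin, $K\tau_n$ decreases on each component of $\R\setminus S_n$. It is negative to the left of $S_n$. Therefore $K\tau_n\le1$ on $\R$.

At the point $\max S_n$ we have $f\ge K\tau_n>0$, so $\max S_n\le\max E'$. Evaluating $K\tau_n\le1$ at $1+\max E'$ gives $\tau_n(E')\le\alpha(1+\diam E')^\alpha$. Multiplying \eqref{lcp} by $\tau_n$ and integrating gives
$$
n^{-1}\|\tau_n\|_{L^2}^2=\int f\tau_n\dif x\le2\tau_n(E')-\|\tau_n\| .
$$
So the masses $\|\tau_n\|\le2\tau_n(E')$ are bounded, and $n^{-1}\tau_n\to0$ in $L^2$.

Let $\tau$ be a vague limit point of $(\tau_n)$. Since $K$ maps $C_c^\infty$ into $C_0$, we get $f\le K\tau\le1$ a.e. Also $\|\tau\|\le2\tau(E')$, because $E'$ is compact. Lemma \ref{basic}(i) yields $\|\tau\|\lesssim\cp(U)$. Take $\tau_+:=\tau*\phi_\eps$ with $\eps$ small.
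\end{proof}

We also need the quasi-continuity of Riesz transforms. The symmetrization bound for general odd kernels used below is in the spirit of \cite{ENV}.

\begin{lemma}\label{qc}
Let $\nu$ be a finite measure. There are decreasing open sets $U_k$ with $\cp(U_k)\to0$ and a function $f^*$ such that, for each $k$, the restriction of $f^*$ to $\R\setminus U_k$ is continuous and equals $K\nu$ a.e.
\end{lemma}

\begin{proof}
Call $\nu$ \emph{regular} if $\cp\{|K\nu_\eps-K\nu_\delta|>\lambda\}\to0$ as $\eps,\delta\to0$, for each $\lambda>0$. In that case choose $\eps_i\to0$ so that the open sets $G_i:=\{|K\nu_{\eps_i}-K\nu_{\eps_{i+1}}|>2^{-i}\}$ have capacity at most $2^{-i}$. Then $U_k:=\bigcup_{i\ge k}G_i$ and $f^*:=\lim_iK\nu_{\eps_i}$ have the stated properties. So it suffices to show that every $\nu$ is regular.

\emph{Step 1: reduction to finite energy.}
Let $m$ be given by Lemma \ref{basic}(ii) for $G=\{\pm K\nu_\eps>\lambda\}$. Then $\lambda\|m\|\le|\int Km\,\dif\nu_\eps|\le\|\nu\|$, and so
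$$
\cp\{|K\nu_\eps|>\lambda\}\wedge1\lesssim\|\nu\|/\lambda .
$$
Hence regularity is preserved by sums and by increasing limits of finite mass.

A measure carried by a compact set of capacity zero is regular, since $K\nu_\eps$ converges uniformly outside any neighbourhood of that set.

Every compact subset of $\{W^\nu=\infty\}$ has capacity zero. Otherwise it would carry a measure $m\ne0$ of finite energy. The maximal function
$$
M(x):=\sup_{r>0}\frac{\nu((x-r,x+r))}{m((x-r,x+r))}
$$
is finite $m$-a.e., so $W^\nu\le M^2W^m<\infty$ $m$-a.e., a contradiction.

Thus the restriction of $\nu$ to $\{W^\nu=\infty\}$ is regular. Its restrictions to the sets $\{W^\nu\le n\}$ have finite energy. We may therefore assume $\cE(\nu)<\infty$.

\emph{Step 2: finite energy.}
Let $\delta\le\eps$ and $k:=K*(\phi_\eps-\phi_\delta)$. This kernel is odd and bounded, and
$$
|k(x)|+|xk'(x)|\lesssim|x|^{-\alpha}(1\wedge\eps/|x|).
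$$
Suppose that $x,y,z$ have diameter $D$ and that $|x-y|$ is the smallest of their mutual distances. Then
$$
|p_k|=\big|k(x-y)[k(x-z)-k(y-z)]+k(z-x)k(z-y)\big|\lesssim D^{-2\alpha}(1\wedge\eps/D).
$$
The set of $t$ with $x,y,z\in(t,t+r)$ has length $(r-D)_+$. Hence
$$
\iiint|p_k|\,\dif\nu^1\dif\nu^2\dif\nu^3\lesssim\cE_\eps(\nu^1,\nu^2,\nu^3):=
\int_0^\infty\!\!\int_\R\prod_{i=1}^3\nu^i((t,t+r))\,\frac{1\wedge\eps/r}{r^{2+2\alpha}}\dif t\dif r .
$$
Without the factor $1\wedge\eps/r$, the integral for $\nu^1=\nu^2=\nu^3=\nu$ is a constant multiple of $\cE(\nu)$. So $e_\eps:=\cE_\eps(\nu,\nu,\nu)\to0$ by dominated convergence, and $\int(k*\nu)^2\dif\nu\lesssim e_\eps$.

Let $m$ be given by Lemma \ref{basic}(ii) for $G=\{|k*\nu|>\lambda\}$. Then $|k*m|\le2$. By H\"older's inequality and Lemma \ref{basic}(i),
$$
\int(k*\nu)^2\dif m+2\int(k*\nu)(k*m)\dif\nu=\iiint p_k\,\dif m\dif\nu\dif\nu\lesssim e_\eps^{2/3}\|m\|^{1/3}.
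$$
Thus $\lambda^2\|m\|\lesssim(\|\nu\|e_\eps)^{1/2}+e_\eps^{2/3}\|m\|^{1/3}$. It follows that $\|m\|\to0$, and hence $\cp(G)\to0$, as $\eps\to0$.
\end{proof}

\subsection{The flux of an invariant measure}

A measure $\mu$ is invariant for $(b,\sigma)$ if and only if $\sigma^\alpha\mu/\mu(\sigma^\alpha)$ is invariant for $(b/\sigma^\alpha,1)$. Replacing $b$ by $b/\sigma^\alpha$ preserves $\HH$, with other constants, and does not affect $\OO$. So in the rest of this section $\sigma\equiv1$.

\begin{lemma}\label{flux}
Suppose $\HH$ and let $\rho$ be invariant. Then $b\rho=-K\rho\,\dif x$. On $\R\setminus Z$ the measure $\rho$ has a continuous density $\rho(x)$, the function $K\rho$ is continuous, and $I\rho$ is locally bounded. For every Borel set $S\subset\R\setminus Z$,
\begin{equation}\label{mass}
\rho(S)\le\|I(\one_S/|b|)\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Invariance means that $\int f'\,(b\,\dif\rho+K\rho\,\dif x)=0$ for all $f\in C_c^\infty$. Hence $b\rho+K\rho\,\dif x=c\,\dif x$ for a constant $c$. Integrate over $[x,x+1]$ and let $x\to\pm\infty$. The integral of $K\rho$ tends to zero, so the sign of $b$ at $\pm\infty$ forces $c=0$.

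It follows that $\rho=-K\rho/b$ on $\R\setminus Z$. If $\rho\in L^p_{\rm loc}(\R\setminus Z)$, Young's inequality gives $I\rho\in L^q_{\rm loc}(\R\setminus Z)$ whenever $1/p-1/q<1-\alpha$. Iterating from $p=1$, we find that $\rho$ is locally bounded on $\R\setminus Z$. Then $K\rho$ is continuous there. Finally,
$$
\rho(S)\le\int_SI\rho/|b|\,\dif x=\int I(\one_S/|b|)\dif\rho. \qedhere
$$
\end{proof}

The \emph{flux} of $\rho$ is the function $j$ equal to $b(x)\rho(x)$ on $\R\setminus Z$ and to $0$ on $Z$. By the lemma, $j=-K\rho$ a.e.

\subsection{The Stein/Poisson equation}

Let $\mathcal G$ be the set of nondecreasing functions $g$ with $0\ne g'\in C_c^\infty$. This class determines probability measures. For $g\in\mathcal G$ and a drift $\beta$, we solve $\beta u'-\Lambda u=c-g$ with $u$ nondecreasing. As Siegmund's duality \cite{Si} suggests, $v=u'$ is an occupation measure for the reversed drift.

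\begin{lemma}\label{stein}
Let $\beta$ satisfy $\HH$ and let $g\in\mathcal G$. There are a measure $v$ and a constant $c$ such that
\begin{equation}\label{poisson}
(Kv-g+c)\,\dif x=\beta v,\qquad\int(1+|x|)^{-\alpha}v(\dif x)\le C(\Theta)\|g'\| .
\end{equation}
In the interior of $\{\beta=0\}$, the measure $v$ has a smooth density.
\end{lemma}

\begin{proof}
Let $\Psi$ be smooth and even, with $\Psi=1$ on $[-1,1]$, $\Psi'<0$ on $(1,\infty)$, and $\Psi(y)=|y|^{-\alpha/2}$ for $|y|\ge2$. Then $|\Lambda\Psi|\lesssim\Psi$ on $\R$, and $\Lambda\Psi>0$ on $[-1,1]$. Choose $\delta>0$ such that $\Lambda\Psi>0$ for $|y|\le1+\delta$. For $|y|\ge1+\delta$ we have $|y\Psi'(y)|\gtrsim\Psi(y)$.

Put $\Psi_R:=\Psi(\cdot/R)$ and $y=x/R$. If $R=R(\Theta)$ is large, then for some $c_0=c_0(\Theta)>0$,
$$
-\beta(x)\Psi_R'(x)-\Lambda\Psi_R(x)\le-\tfrac{\kappa_1}2|y\Psi'(y)|-R^{-\alpha}\Lambda\Psi(y)\le-c_0\Psi_R(x).
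$$

Let $\widehat X$ be any weak solution of $\dif\widehat X_t=-\beta(\widehat X_t)\dif t+\dif L_t$ with initial density $g'/\|g'\|$. One exists because $\beta$ is continuous with linear growth. By It\^o's formula, $\E\Psi_R(\widehat X_t)\le\e^{-c_0t}$. Hence
$$
v:=\|g'\|\int_0^\infty\PP(\widehat X_t\in\cdot)\,\dif t
$$
satisfies the bound in \eqref{poisson}. For $f\in C_c^\infty$ we have $\E f(\widehat X_t)\to0$, so It\^o's formula gives $\int(\beta f'+Kf')\dif v=\int fg'\dif x$. In other words, $(Kv-g)\dif x-\beta v$ has zero derivative. This proves \eqref{poisson}.

In the interior of $\{\beta=0\}$ the function $Kv=g-c$ is smooth. Let $\chi\in C_c^\infty$ equal $1$ near a point of this set. Then $K((1-\chi)v)$ is smooth near that point, and so is $K(\chi v)$. The operator $K$ is elliptic, its symbol being a nonzero multiple of $\sgn(\xi)|\xi|^{\alpha-1}$. Hence $v$ is smooth near that point.
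\end{proof}

Now we prove the main result of this section.

\begin{theorem}\label{key}
Let $b$ and $\beta$ satisfy $\HH$. Suppose that $b\beta\ge0$, that $\beta=0$ in a neighbourhood of $Z=Z(b)$, and that $\beta=b$ outside a compact set. Let $\rho$ be invariant for $b$, and let $g,v,c$ be as in Lemma \ref{stein}. Then
$$
D(\dif x):=\one_{\R\setminus Z}(x)\,(\beta(x)-b(x))\,\rho(x)\,v(\dif x)
$$
is a finite signed measure, and for every open set $U$,
\begin{equation}\label{keyest}
|\rho(g)-c|\le C(\alpha)\,[g]_\alpha\cp(U)+2|D|(\R\setminus U).
\end{equation}
\end{theorem}

\begin{proof}
Let $O_1$ be the interior of $\{\beta=0\}$ and $O_2:=\R\setminus Z$. These two open sets cover $\R$. On $O_1$ the density of $v$ and the function $Iv$ are locally bounded. On $O_2$ the same holds for $\rho$ and $I\rho$. Both $I\rho$ and $Iv$ are locally integrable on $\R$. Therefore
\begin{equation}\label{fub}
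I\rho\cdot Iv\in L^1_{\rm loc}(\dif x),\qquad Iv\in L^1_{\rm loc}(\rho),\qquad I\rho\in L^1_{\rm loc}(v),
\end{equation}
and $\rho\otimes v$ does not charge the diagonal. On $O_1$ we have $D=-jv=K\rho\cdot v$. Since $D$ has compact support, it is finite.

\emph{Step 1: Stein's identity.}
For $\varphi\in C^1$ put $\|\varphi\|_*:=\sup_x\big(|\varphi(x)|+(1+|x|)|\varphi'(x)|\big)$. Distinguishing the cases $|y-z|\ge(1+|z|)/2$ and $|y-z|<(1+|z|)/2$, we get
\begin{equation}\label{dom}
|K(y-z)(\varphi(y)-\varphi(z))|\lesssim\|\varphi\|_*(1+|z|)^{-\alpha}.
\end{equation}
So for $\|\varphi\|_*<\infty$ we can define
$$
H(\varphi):=\iint K(y-z)(\varphi(y)-\varphi(z))\,\rho(\dif y)v(\dif z).
$$
With $\bar g:=g-c$, we claim that
\begin{equation}\label{ident}
H(\varphi)=\rho(\varphi\bar g)+D(\varphi).
\end{equation}

If $\varphi$ has compact support, \eqref{fub} gives $H(\varphi)=\int\varphi Kv\,\dif\rho+\int\varphi K\rho\,\dif v$. On $O_1$ we have $Kv=\bar g$ at every point and $K\rho\cdot v=D$. On $O_2$ we have $Kv\cdot\rho=\bar g\rho+\beta\rho(x)v$ and $K\rho\cdot v=-b\rho(x)v$. This proves \eqref{ident} for compactly supported $\varphi$. For general $\varphi$, multiply by cutoffs $\chi(\cdot/R)$, which keep $\|\cdot\|_*$ bounded, and use \eqref{dom} and dominated convergence.

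Taking $\varphi=1$ in \eqref{ident} gives
\begin{equation}\label{total}
D(\R)=c-\rho(g).
\end{equation}

\emph{Step 2: positivity.}
Let $0\le\tau\in C_c^\infty$, so that $\|K\tau\|_*<\infty$. For $y\ne z$, \eqref{prat} gives
\begin{align*}
K(y-z)(K\tau(y)-K\tau(z))&=\int\big[p_K(x,y,z)-K(x-y)K(x-z)\big]\tau(x)\dif x\\
&\ge-\int K(x-y)K(x-z)\tau(x)\dif x .
\end{align*}
Integrating against $\rho\otimes v$, which is allowed by \eqref{fub}, we obtain
$$
H(K\tau)\ge-\int\tau\,K\rho\,Kv\,\dif x .
$$
The functions $-K\rho$ and $Kv-\bar g$ are the densities of $b\rho$ and $\beta v$. Since $b\beta\ge0$, their product is nonnegative a.e. Hence
$$
H(K\tau)\ge-\int\tau\bar g\,K\rho\,\dif x=\rho(K(\tau\bar g)).
$$
Together with \eqref{ident}, this yields
\begin{equation}\label{onesided}
D(K\tau)\ge\iint K(y-x)(g(x)-g(y))\tau(x)\dif x\,\rho(\dif y)\ge-\alpha^{-1}[g]_\alpha\|\tau\| .
\end{equation}
As $D$ is finite, \eqref{onesided} extends by truncation to all smooth, bounded, integrable $\tau\ge0$.

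\emph{Step 3: conclusion.}
For a compact set $E\subset U$ take $\tau_\pm$ from Lemma \ref{test}. Then
$$
\pm D(\R)=D(K\tau_\pm)+D(\pm1-K\tau_\pm)\ge-C(\alpha)[g]_\alpha\cp(U)-2|D|(\R\setminus E).
$$
Let $E$ increase to $U$ and use \eqref{total}.
\end{proof}

\section{Proof of the main results}\label{S3}

\subsection{Uniqueness under $\OO$}

\begin{proposition}\label{uniq}
Under $\HH$ and $\OO$ there is exactly one invariant measure.
\end{proposition}

\begin{proof}
Existence follows from Lemma \ref{A}. We may assume $\sigma\equiv1$. Note that $Z$ is compact. Let $\rho$ be invariant, with flux $j$. Fix $\eps>0$ and consider the open sets
$$
G_\delta^\pm:=\{x\in Z^\delta\setminus Z:\ \pm j(x)>\eps\}.
$$

\emph{Step 1: $\cp(G_\delta^\pm)\to0$ as $\delta\to0$.}
Suppose, for instance, that $\cp(G_\delta^+)\ge a$ for all $\delta$, where $a\in(0,1)$. By Lemma \ref{qc} there are decreasing open sets $U_k$ with $\cp(U_k)\to0$ and a function $j^*$ which, on each $\R\setminus U_k$, is continuous and equals $j$ a.e. The sets
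$$
F_\delta:=\{x\notin U_k:\ \dist(x,Z)\le\delta,\ j^*(x)\ge\eps\},\qquad\delta\ge0,
$$
are compact, and $G_\delta^+\subset U_k\cup F_\delta$ up to a null set. By Lemma \ref{basic}(ii),
$$
a\lesssim\cp(U_k)+\cp(F_\delta).
$$
Fix $k$ large and let $\delta\to0$. Outer regularity shows that $F:=F_0\subset Z$ has positive capacity.

For $l\ge k$ and $\delta>0$, the set
$$
V:=Z^\delta\cap\big(U_l\cup\{x\notin U_l:\ j^*(x)>\eps/2\}\big)
$$
is an open neighbourhood of $F$. For a.e.\ $x\in V\setminus U_l$ we have $j(x)>\eps/2$. At such a point $b(x)>0$ and $1/b(x)\le2\rho(x)/\eps$. Thus
$$
\bt_+(F)\le\cp(U_l)+2\eps^{-1}\rho(Z^\delta\setminus Z).
$$
Letting $l\to\infty$ and $\delta\to0$ gives $\bt_+(F)=0$, which contradicts $\OO$.

\emph{Step 2.}
For $\delta\le1$ let $\chi_\delta:\R\to[0,1]$ be continuous, equal to $0$ near $Z$ and to $1$ outside $Z^\delta$. The drifts $\beta=\chi_\delta b$ satisfy $\HH$ with constants independent of $\delta$. For $g\in\mathcal G$, let $v_\delta$ and $c_\delta$ be given by Lemma \ref{stein}. They do not depend on $\rho$, and $v_\delta(Z^1)\le C$.

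In Theorem \ref{key} we now have $|D|\le\one_{Z^\delta}|j|v_\delta$. With $U=G_\delta^+\cup G_\delta^-$, estimate \eqref{keyest} and Step 1 give
$$
\limsup_{\delta\to0}|\rho(g)-c_\delta|\le2C\eps .
$$
Since $\eps$ is arbitrary, $\rho(g)=\lim_{\delta\to0}c_\delta$ for every invariant $\rho$.
\end{proof}

\subsection{Extremal solutions}

Let $\sigma\equiv1$ and let $b$ be continuous with linear growth. For a fixed path of $L$, equation \eqref{sde} is the ODE $\dot y=b(y+L_t)$ for $y=X-L$. Choose locally Lipschitz drifts $b_n^\pm$ with $2^{-n-1}<\pm(b_n^\pm-b)<2^{-n}$. By comparison, the corresponding solutions converge monotonically to the maximal and the minimal solution $X^\pm(x)$ starting from $x$. These are strong solutions, and they are nondecreasing in $x$. Put
$$
\Gamma_t(x):=\arctan X_t^+(x)-\arctan X_t^-(x),\qquad\Delta(x):=\E\int_0^\infty\e^{-t}\Gamma_t(x)\dif t .
$$
If $\Delta(x)=0$, then almost surely the equation has only one solution from $x$. If $\Delta(x)>0$, then $X^+(x)$ and $X^-(x)$ have different laws. We call $b$ \emph{well posed} if $\{\Delta>0\}$ is countable.

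For a locally Lipschitz $b$ satisfying $\HH$, let $\pi(b)$ be the invariant measure of Lemma \ref{A}(iii).

\begin{lemma}\label{ext}
\begin{enumerate}[(i)]
\item If $b$ is not well posed, then $\Delta$ has a positive infimum on every bounded set.
\item If every point has a neighbourhood on which $b$ coincides with a well posed drift, then $b$ is well posed.
\item If $b$ satisfies $\HH$ and has only one invariant measure, then $b$ is well posed.
\item Let $b$ satisfy $\HH$ and be well posed. If $b_n$ and $\hat b_n$ are locally Lipschitz and converge uniformly to $b$, then $\pi(b_n)(\psi)-\pi(\hat b_n)(\psi)\to0$ for all $\psi\in C_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a finite stopping time. Following $X^+(x)$ up to time $S$, and any solution afterwards, produces a solution from $x$. It lies between $X^-(x)$ and $X^+(x)$. So the strong Markov property of $L$ gives
\begin{equation}\label{restart}
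\E\int_S^\infty\e^{-t}\Gamma_t(x)\dif t\ge\E\big[\e^{-S}\Delta(X_S^+(x))\big].
\end{equation}

(i) Suppose first that $\Delta=0$ a.e. Given $x_1<\dots<x_n$, pick $z_i\in(x_i,x_{i+1})$ with $\Delta(z_i)=0$. Then almost surely
$$
X^+(x_i)\le X^+(z_i)=X^-(z_i)\le X^-(x_{i+1}).
$$
Hence $\sum_i\Delta(x_i)\le2\|\arctan\|_\infty$, and $b$ is well posed.

Otherwise $\Delta\ge a>0$ on a bounded set $A$ with $|A|>0$. Let $S$ be the time of the first jump of $L$ of modulus larger than $|A|/4$. This jump is independent of $(S,X^+_{S-})$, and its density is proportional to $|z|^{-1-\alpha}\one_{|z|>|A|/4}$. Let $x$ range over a bounded set. By Gronwall's lemma there is an $M$ such that $\PP(S\le M,\ |X^+_{S-}(x)|\le M)\ge\frac12$ for all these $x$. On this event the conditional probability of $X_S^+(x)\in A$ is bounded below. Now apply \eqref{restart}.

(ii) Cover $\R$ by countably many open sets $O_i$ on which $b$ coincides with a well posed drift $b_i$. Let $N$ be the union of the countable exceptional sets of the $b_i$, and let $x\notin N$.

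Let $\mathcal S$ consist of $0$ and the times of the $k$-th jump of $L$ of modulus larger than $1/n$, for $k,n\ge1$. Jump sizes have densities, so $X_S^+(x)\notin N$ a.s.\ for $S\in\mathcal S$. Hence almost surely, for all $i$ and all $S\in\mathcal S$, the equation with drift $b_i$ has only one solution starting from $X_S^+(x)$ at time $S$.

Suppose that $\zeta:=\inf\{t:X_t^+\ne X_t^-\}$ is finite. Since $X^+-X^-$ is continuous, $X_\zeta^+=X_\zeta^-$, and this point lies in some $O_i$. There are $S\in\mathcal S$ with $S\le\zeta$ and $h>0$ such that both paths stay in $O_i$ on $[S,\zeta+h]$. Indeed, take $S=\zeta$ if $\zeta$ is $0$ or a jump time. Otherwise use continuity at $\zeta$ and the density of the jump times. Both paths then solve the equation with drift $b_i$ on $[S,\zeta+h]$, so they agree there. This contradicts the definition of $\zeta$.

(iii) The sequences $\pi(b_n^\pm)$ are tight, and their limit points are invariant for $b$. So they have the same limit. By comparison and Lemma \ref{A}(iii),
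$$
\limsup_{t\to\infty}\E\Gamma_t(0)\le\pi(b_n^+)(\arctan)-\pi(b_n^-)(\arctan)\longrightarrow0\qquad(n\to\infty).
$$
Then \eqref{restart} with $S=t$ gives $\E\Delta(X_t^+(0))\to0$. The family $(X_t^+(0))_{t\ge0}$ is tight by Lemma \ref{A}(iii) and Fatou's lemma. By (i), $b$ is well posed.

(iv) Take $x$ with $\Delta(x)=0$. The solutions from $x$ with drifts $b_n$ converge a.s.\ to $X^+(x)$. By Lemma \ref{A}(iii), for every $t$,
$$
\limsup_{n\to\infty}|\pi(b_n)(\psi)-\E\psi(X_t^+(x))|\le C\e^{-\lambda t}.
$$
The same holds for $\hat b_n$. Let $t\to\infty$.
\end{proof}

\subsection{Non-uniqueness when $\OO$ fails}

We shall twice use the following observation. Let $B$ be an interval, and let $h$ be a function with $|Kh|\le1$ on $\R$ and $Kh\ge c_1>0$ on $B$. Then for every probability measure $\rho$,
\begin{equation}\label{block}
\rho(Kh)\le\frac{c_1}2\quad\Longrightarrow\quad\rho(\R\setminus B)\ge\theta:=\frac{c_1}{2+2c_1}.
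\end{equation}

\begin{proposition}\label{nonuniq}
Let $\sigma\equiv1$ and let $b$ be continuous with linear growth. If $\OO$ fails, then $b$ is not well posed.
\end{proposition}

\begin{proof}
After a reflection and a translation, there is a compact set $F\subset Z\cap(-R,-2)$ with $\cp(F)>0$ and $\bt_+(F)=0$. Let $m\ne0$ be an admissible measure on $F$, and let $B:=(-1,1)$. Then \eqref{block} applies to $h=m_\delta$ for all $\delta<\frac12$, with one value of $\theta$. Fix $\psi\in\mathcal G-\mathcal G$ with $\one_{[-1/2,1/2]}\le\psi\le\one_B$.

Below, $\eps$ is small and $A$ is large. The implicit constants depend on neither.

\emph{Step 1: a modified drift.}
Choose open sets $U$ and $V\supset F$ in $(-R,-2)$ with
$$
\cp(U)+\int_{V\setminus U}\frac{\dif x}{b_+(x)}<\eps .
$$
The set $\partial Z$ is nowhere dense. Shrinking $V$, we may therefore assume that $V$ is a finite union of intervals with disjoint closures in $(-R,-2)$ and with no endpoint in $\partial Z$.

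Let $\tilde b$ be the continuous function which equals $b$ on $V$, is affine on short intervals attached to the endpoints of $V$, and equals $-Ax$ elsewhere. It satisfies $\HH$.

The open set $V\cap\{b<0\}$ is contained in $U$ up to a null set. By Lemma \ref{basic}(ii) its capacity is $\lesssim\eps$. Enlarge $U$ by this set, and by small neighbourhoods of $0$ and of the closures of the short intervals. We still have $\cp(U)\lesssim\eps$.

Near each point, $\tilde b$ either equals $b$, or is Lipschitz, or has no zero. In the last case it coincides locally with a drift which satisfies $\HH$ and has a single zero. Such a drift is well posed by Proposition \ref{uniq} and Lemma \ref{ext}(iii). By Lemma \ref{ext}(ii), it now suffices to prove that $\tilde b$ is not well posed.

\emph{Step 2: approximations that block $F$.}
Choose Lipschitz drifts $\hat b_n$ which vanish near $F$ and converge uniformly to $\tilde b$. Let $\rho=\pi(\hat b_n)$. For small $\delta$, Lemma \ref{flux} gives $\rho(Km_\delta)=\rho(\hat b_nm_\delta)=0$. By \eqref{block},
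\begin{equation}\label{low}
\pi(\hat b_n)(\psi)\le1-\theta .
\end{equation}

\emph{Step 3: approximations that cross $F$.}
Choose Lipschitz drifts $b_n\ge\tilde b$ converging uniformly to $\tilde b$, with $b_n>\tilde b$ on $\overline V$ and $b_n=-Ax$ outside $(-R,-2)$. Fix $n$. The set
$$
\Sigma:=\{x\le0:\ b_n(x)\le0\}
$$
is a compact subset of $U$, and it contains all zeros of $b_n$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ outside $U$ and to $0$ near $\Sigma$. Put
$$
\beta:=\chi b_n,\qquad b^\circ(x):=\chi(x)b_n(x)-(1-\chi(x))Ax .
$$
The drift $b^\circ$ has the sign of $-x$ and vanishes only at $0$. Let $\rho^\circ$ be invariant for $b^\circ$.

Theorem \ref{key} applies to both pairs $(b_n,\beta)$ and $(b^\circ,\beta)$, with the same $v$ and $c$. In both cases $D$ is carried by $U$. Therefore
\begin{equation}\label{close}
|\pi(b_n)(\psi)-\rho^\circ(\psi)|\lesssim\eps .
\end{equation}

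The function $b_n$ is positive on the compact set $[-R,-2]\setminus U$. So we can choose $\chi$, supported in a small neighbourhood of $\R\setminus U$, such that
$$
\int_{-R}^{-2}\frac{\dif x}{b^\circ(x)}\le2\eps+\frac RA .
$$
Fix $0\le\varphi\in C_c^\infty(-\infty,0)$ with $\varphi=1$ on $[-R,-2]$. By Lemma \ref{flux} and antisymmetry,
$$
\int\varphi\,b^\circ\rho^\circ(x)^2\dif x=-\frac12\iint K(y-z)(\varphi(y)-\varphi(z))\rho^\circ(\dif y)\rho^\circ(\dif z)\le\frac{[\varphi]_\alpha}{2\alpha}.
$$
The Cauchy--Schwarz inequality gives $\rho^\circ([-R,-2])\lesssim(\eps+1/A)^{1/2}$. On the rest of $\{|x|\ge\frac12\}$ we have $b^\circ=-Ax$, so by \eqref{mass} that set has mass $\lesssim1/A$.

Combining these bounds with \eqref{close}, we see that for suitable $\eps$ and $A$,
$$
\pi(b_n)(\psi)\ge1-\theta/2\qquad\text{for all }n .
$$
In view of \eqref{low} and Lemma \ref{ext}(iv), $\tilde b$ is not well posed.
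\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\OO$ holds, apply Proposition \ref{uniq} and Lemma \ref{A}(ii). If $\OO$ fails, reduce to $\sigma\equiv1$. Then Proposition \ref{nonuniq} and Lemma \ref{ext}(iii) show that there is more than one invariant measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose $\OO$. Extend $b|_{[-R,R]}$ to a drift $b_R$ which satisfies $\HH$ and has finitely many zeros outside $[-R,R]$. Any compact subset of $Z(b_R)$ of positive capacity contains a compact subset of $(-R,R)$ of positive capacity. Crossing times are monotone and depend only on the drift near the set, so $b_R$ satisfies $\OO$. By Proposition \ref{uniq} and Lemma \ref{ext}(iii), $b_R$ is well posed. Now (i) follows from Lemma \ref{ext}(ii).

Assertion (ii) follows from Proposition \ref{nonuniq} and Lemma \ref{ext}(i).
\end{proof}

\subsection{Divergence of the EM scheme}

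Let $\sigma\equiv1$, and write $\mu_\eta^b$ to show the dependence on the drift. We treat the two parts of Theorem \ref{T3} together.

In both cases $F$ is a compact Lebesgue null subset of an interval $J=(-R,-r)$, and $B:=(-r,r)$. The starting drift is
$$
b_0(x):=-Ax\,\omega(x),
$$
where $\omega:\R\to[0,1]$ is continuous, vanishes exactly on $F$, and equals $1$ outside $J$. We put $\cN(b):=\|I(\one_{\R\setminus B}/|b|)\|_\infty$ and arrange that $\cN(b_0)\lesssim1/A$.

We also need bounded functions $h_n\ge0$, with compact supports disjoint from $F$ and shrinking to $F$, such that for some $c_1>0$ and all large $n$,
\begin{equation}\label{hn}
|Kh_n|\le1\text{ on }\R,\qquad Kh_n\ge c_1\text{ on }B .
\end{equation}

\emph{Case 1: continuous drifts.}
Let $\cp(E)>0$, and translate so that $\max E=0$. For small $r$, the set $E\cap(-\infty,-2r]$ has positive capacity. If it is Lebesgue null, call it $F$. Otherwise let $F$ be a compact null subset of it with Hausdorff dimension larger than $\alpha$ (see \cite[Chapter 8]{Ma}).

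Since $|F|=0$, we can choose $\omega$ with $1/\omega\in L^{2/(1-\alpha)}(J)$. H\"older's inequality then gives $\cN(b_0)\lesssim1/A$. Take an admissible $m\ne0$ on $F$ and put
$$
h_n:=\tfrac12m_{1/n}\one_{\R\setminus F^{t_n}} .
$$
Then \eqref{hn} holds if $t_n$ is small enough. In this case $\|\cdot\|_\circ$ denotes the supremum norm.

\emph{Case 2: H\"older drifts.}
Let $\gamma<1-\alpha$, so that $\gamma<\gamma/(\alpha+\gamma)<1-\alpha$. Choose $\kappa$ between the last two numbers, and then choose $s\in(\alpha,1-\kappa)$. Thus
\begin{equation}\label{exps}
\gamma<\kappa,\qquad\gamma(1-\kappa)<\alpha\kappa,\qquad\alpha<s<1-\kappa .
\end{equation}
Let $F\subset[-3,-2]$ be the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $\ell_n:=2^{-n/s}$. Take $J=(-4,-1)$ and $\omega=(\dist(\cdot,F)\wedge1)^\kappa$. For every interval $Q$,
\begin{equation}\label{cantor}
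|F^t\cap Q|\lesssim t^{1-s}|Q|^s,\qquad\text{and hence}\qquad\int_Q\dist(x,F)^{-\kappa}\dif x\lesssim|Q|^{1-\kappa}.
\end{equation}
As $1-\kappa>\alpha$, this gives $\cN(b_0)\lesssim1/A$.

Let $G_n$ be the union of the central gaps of the intervals of generation $n$. Then $|G_n|\asymp\ell_n^{1-s}$. Since $s>\alpha$, \eqref{cantor} gives $\|I\one_{G_n}\|_\infty\lesssim\ell_n^{1-s}$. Let $h_n$ equal $c\ell_n^{s-1}$ on the middle fifth of each of these gaps, and $0$ elsewhere. Then \eqref{hn} holds for a small constant $c$. In this case $\|\cdot\|_\circ$ denotes the $C^\gamma$ norm.

\smallskip
Let $\theta$ be given by \eqref{block} and \eqref{hn}, and fix $A$ so that $\cN(b_0)<\theta/8$. Let $\mathcal B$ be the set of continuous drifts $b$ such that
\begin{itemize}
\item $b=b_0$ outside a compact subset of $J\setminus F$, and $\|b-b_0\|_\circ<\infty$;
\item $b>0$ on $J\setminus F$, and $\cN(b)<\theta/8$.
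\end{itemize}

\begin{lemma}\label{switch}
Let $b\in\mathcal B$. There are $\eta_n\to0$ and $b_n\in\mathcal B$, with $\|b_n-b\|_\circ\to0$ and with $\supp(b_n-b)$ shrinking to $F$, such that $\mu_n:=\mu_{\eta_n}^{b_n}$ satisfies
$$
\text{\rm(a)}\qquad\limsup_n\mu_n(\R\setminus B)<\theta/2 .
$$
There are also such sequences for which
$$
\text{\rm(b)}\qquad\liminf_n\mu_n(\R\setminus B)\ge\theta .
$$
\end{lemma}

\begin{proof}
We drop the index $n$ from the parameters and write $Tx:=x+\eta b_n(x)$. Fix $r_0>0$ such that $F^{2r_0}\subset J$ and $b=b_0$ on $F^{2r_0}$.

Let $\xi\sim\mu_n$ be independent of $L$, and put $\bar\mu_n:=\eta^{-1}\int_0^\eta\PP(T\xi+L_t\in\cdot)\dif t$. Let $w$ be bounded with compact support. Apply It\^o's formula to a primitive of $w$, and use that $T\xi+L_\eta$ has the law of $\xi$. This gives
\begin{equation}\label{disc}
\frac1\eta\,\E\int_\xi^{T\xi}w(y)\dif y=\bar\mu_n(Kw).
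\end{equation}
Along any subsequence, $\mu_n$ and $\bar\mu_n$ have the same weak limits $\rho$. These are invariant for $b$ by Lemma \ref{A}(ii), and $\rho(\partial B)=0$ by Lemma \ref{flux}. So it suffices to bound $\rho(\R\setminus B)$.

\emph{(a) A drift that the scheme crosses quickly.}
Choose $\delta,\eta,\lambda\to0$ such that
\begin{equation}\label{fast}
\begin{gathered}
|b_0(y)-b_0(x)|\le b_0(x)\vee\delta\quad\text{if }x\in J,\ \ 0\le y-x\le\eta(b_0(x)\vee\delta),\\
\sup_y\PP(y+L_\eta\in F^\lambda)\to0 .
\end{gathered}
\end{equation}
Put $b_n:=b+\chi\,(\delta-b_0)_+\one_J$. Here $\chi:\R\to[0,1]$ is $(2/\lambda)$-Lipschitz, vanishes on $F^{\lambda/2}$, and equals $1$ outside $F^\lambda$. Clearly $\cN(b_n)\le\cN(b)$.

In Case 1, choose first $\delta$, then $\eta$, then $\lambda$. In Case 2, take
$$
\delta=C\eta^{\kappa/(1-\kappa)},\qquad\lambda=\eta^{1/\alpha}/\log(1/\eta),
$$
with $C$ large. The first line of \eqref{fast} follows from the $\kappa$-H\"older continuity of $b_0$. By \eqref{cantor} and unimodality of the stable density, the probability in the second line is $\lesssim(\lambda\eta^{-1/\alpha})^{1-s}$. Moreover, by \eqref{exps},
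$$
\|b_n-b\|_\circ\lesssim\delta^{1-\gamma/\kappa}+\delta\lambda^{-\gamma}\to0 .
$$

Use \eqref{disc} with $w:=\one_{F^{2r_0}}/(b_0\vee\delta)$, for which $|Kw|\le\cN(b)$. For large $n$ we have $\int_x^{Tx}w\ge0$ for all $x$. By \eqref{fast}, $\int_x^{Tx}w\ge\eta/2$ for $x\in F^{r_0}\setminus F^\lambda$, and $\mu_n(F^\lambda)\to0$. Hence
$$
\mu_n(F^{r_0})\le2\cN(b)+o(1),
$$
and so $\rho(F)\le2\cN(b)$. With \eqref{mass} we obtain $\rho(\R\setminus B)\le3\cN(b)<3\theta/8$.

\emph{(b) A drift that traps the scheme.}
The parameters are $\eta$, a small speed $u>0$ and an integer $M\ge4$. Put
$$
q:=\eta u,\qquad a:=q/M,\qquad\lambda:=\eta^{1/\alpha}/M,
$$
and assume
\begin{equation}\label{s1}
\eta M\le a^\alpha .
\end{equation}
In particular $\lambda\le\eta^{1/\alpha}\le a$. Let $P$ be the continuous $q$-periodic function with
$$
\eta P(x)=\begin{cases}q-x,&|x|\le a,\\(M+1)q-x,&a+\lambda\le x\le q-a-\lambda,\end{cases}
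$$
which is affine on the remaining intervals of length $\lambda$. We call these intervals \emph{ramps}, and we call the intervals $[-a,a]+q\mathbb Z$ \emph{notches}.

Outside the ramps, $x+\eta P(x)$ lies in $q\mathbb Z$, that is, at the centre of a notch. Moreover,
\begin{equation}\label{P}
\frac u2\le P\le2Mu,\qquad P\le2u\text{ on the notches},\qquad\frac1q\int_0^q\frac{\dif x}{P(x)}\le\frac9{Mu}.
\end{equation}

Put $b_n:=(1-\chi)b+\chi P$, where $\chi:\R\to[0,1]$ is a continuous cutoff with compact support in $J\setminus F$. Let $G_n$ be a set containing the closed $q$-neighbourhood of $\supp\chi$. Let $X_1$ be the set of $x$ for which the segment from $x$ to $Tx$ meets $\supp h_n$, and let $X_2:=\{x:\dist(Tx,X_1)\le a\}$. We require
\begin{equation}\label{s2}
\chi=1\text{ on }X_1\cup X_2,\qquad u\|h_n\|_\infty\to0,\qquad\frac{\|I\one_{G_n}\|_\infty}{Mu}+\frac{q^{1-\alpha}}u\to0 .
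\end{equation}

We first show that \eqref{s1} and \eqref{s2} imply (b). On $J$ we have $1/b_n\le1/b+\one_{\{\chi>0\}}/P$. To bound $I(\one_{\{\chi>0\}}/P)(y)$, use \eqref{P} on each period. The periods within distance $q$ of $y$ contribute $\lesssim q^{1-\alpha}/u$. The others contribute $\lesssim I\one_{G_n}(y)/(Mu)$. So $\cN(b_n)\le\cN(b)+o(1)$, and $b_n\in\mathcal B$ for large $n$.

Suppose that $T\xi+L_\eta\in X_1$, that $|L_\eta|\le a$, and that $\xi$ is not in a ramp. Then $\xi\in X_2$, so $T\xi\in q\mathbb Z$ and $T\xi+L_\eta$ lies in a notch. By stationarity, unimodality of the stable density and \eqref{s1},
\begin{align*}
\mu_n(X_1\setminus\text{notches})&\le\PP(|L_\eta|>a)+\sup_y\PP(y+L_\eta\in\text{ramps})\\
&\lesssim\eta a^{-\alpha}+\lambda(\eta^{-1/\alpha}+q^{-1})\lesssim1/M .
\end{align*}
Now \eqref{disc} with $w=h_n$, together with \eqref{P}, gives
$$
\bar\mu_n(Kh_n)\le\|h_n\|_\infty\,\mu_n(P\one_{X_1})\lesssim u\|h_n\|_\infty\to0 .
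$$
By \eqref{block}, $\bar\mu_n(\R\setminus B)\ge\theta$ for large $n$. This proves (b).

It remains to choose the parameters. In Case 1, take $\chi=1$ near $\supp h_n$ with $\supp\chi\subset F^{2/n}\setminus F$, and take $G_n:=F^{3/n}$. Then $e_n:=\|I\one_{G_n}\|_\infty\to0$. Put $u:=\sqrt{e_n}/M$, with $M$ so large that $u\|h_n\|_\infty\le1/n$. Finally choose $\eta$ so small that \eqref{s1} and \eqref{s2} hold. For \eqref{s1} this is possible because $\alpha<1$. We have $\|b_n-b\|_\infty\le2\sqrt{e_n}+\sup_{G_n}b\to0$.

In Case 2, write $\ell=\ell_n$, keep the set $G_n$ defined earlier, and take
$$
M=n,\qquad u=\ell^{1-s}/\sqrt n,\qquad\eta=\ell^{1-\kappa}/n .
$$
Let $\chi$ equal $1$ on the middle two fifths of each gap of $G_n$ and $0$ outside the middle three fifths, with $|\chi'|\lesssim1/\ell$. We check the requirements using \eqref{exps}. Note that powers of $n$ are negligible against powers of $\ell$.
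\begin{itemize}
\item Condition \eqref{s1} holds for large $n$, because $(1-\kappa)(1-\alpha)>\alpha(1-s)$.
\item We have $q=o(\ell)$ and $Mu=o(\ell^\kappa)$. So $b_n\lesssim\dist(\cdot,F)^\kappa$ on $J$, and
$$
|Tx-x|\lesssim(\ell+\dist(x,\supp h_n))/n\qquad\text{for all }x .
$$
Hence $X_1\cup X_2$ lies within distance $o(\ell)$ of $\supp h_n$, where $\chi=1$.
\item The two quantities required to vanish in \eqref{s2} are $\lesssim n^{-1/2}+\sqrt n\,\ell^{s-\alpha}$.
\item The function $b_n-b=\chi(P-b_0)$ is bounded by $C\ell^\kappa$ and has Lipschitz constant at most $C\ell^\kappa/\lambda$. So $\|b_n-b\|_\circ\lesssim\ell^\kappa\lambda^{-\gamma}$, which tends to $0$ because $\gamma(1-\kappa)<\alpha\kappa$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If $\cp(E)=0$, then $\OO$ holds whenever $Z(b)\subset E$, and Theorem \ref{T1} applies.

Now consider Case 1 or Case 2. Starting from $b_0$, apply parts (a) and (b) of Lemma \ref{switch} alternately. We obtain $b^{(k)}\in\mathcal B$ and $\eta_k\to0$ with
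\begin{equation}\label{osc}
\mu_{\eta_k}^{b^{(k)}}(\R\setminus B)<\theta/2\ \ (k\text{ odd}),\qquad
\mu_{\eta_k}^{b^{(k)}}(\R\setminus B)>3\theta/4\ \ (k\text{ even}).
\end{equation}
We take the increments $b^{(k+1)}-b^{(k)}$ with disjoint supports shrinking to $F$, and with $\|\cdot\|_\circ$-norm at most $2^{-k}$.

For fixed $\eta$ the measure $\mu_\eta^b$ has a density. So, by Lemma \ref{A}(ii), $\mu_\eta^b(\R\setminus B)$ depends continuously on $b$ in the supremum norm. We can therefore make the increments so small that \eqref{osc} remains true with each $b^{(k)}$ replaced by $b:=\lim_kb^{(k)}$.

The drift $b$ satisfies $\HH$, $\|b-b_0\|_\circ<\infty$ and $Z(b)=F\cup\{0\}$. A weak limit of $\mu_\eta^b$ would be invariant, so it would not charge $\partial B$. Then $\mu_\eta^b(\R\setminus B)$ would converge, contrary to \eqref{osc}. This proves (i), and (ii) for $d=1$.

For $d\ge2$ use the drift $(b(x_1),-x_2,\dots,-x_d)$. Choose the constant $\sigma$ so that the first coordinate of $\sigma L$ has L\'evy measure $|z|^{-1-\alpha}\dif z$. Then the first marginal of $\mu_\eta$ is $\mu_\eta^b$, which has no limit.
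\end{proof}

\appendix

\section{Uniform ergodicity of the EM scheme}\label{AA}

Let $\Phi(x):=(1+|x|^2)^{\alpha/4}$. The Lyapunov estimate below is the one in \cite[Appendix A]{CXZZ}. The point here is that no constant depends on a modulus of continuity.

\begin{lemma}\label{A}
Suppose $\HH$. There are $\eta_0,\lambda,C>0$, depending only on $\Theta$, such that the following hold.
\begin{enumerate}[(i)]
\item For $\eta<\eta_0$ the chain \eqref{em} has a unique invariant probability measure $\mu_\eta$, and $\mu_\eta(\Phi)\le C$. If $Y_0=x$, then
$$
\E\Phi(Y_k)\le\Phi(x)+C,\qquad\|\PP(Y_k\in\cdot)-\mu_\eta\|_{\rm TV}\le C\Phi(x)\e^{-\lambda k\eta}.
$$
The same holds in $\R^d$, with constants depending also on $d$.
\item Let $b_n$ satisfy $\HH$ with the same $\Theta$, and let $b_n\to b$ locally uniformly. For fixed $\eta<\eta_0$, $\mu_\eta^{b_n}\to\mu_\eta^b$ weakly. If $\eta_n\to0$, then $(\mu_{\eta_n}^{b_n})$ is tight and its limit points are invariant for $(b,\sigma)$.
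\item Let $\sigma\equiv1$ and let $b$ be locally Lipschitz. There is an invariant measure $\pi(b)$, with $\pi(b)(\Phi)\le C$, such that for $X_0=x$ and $\psi\in C_b$,
$$
\E\Phi(X_t)\le\Phi(x)+C,\qquad|\E\psi(X_t)-\pi(b)(\psi)|\le C\Phi(x)\e^{-\lambda t}\|\psi\|_\infty .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_\eta$ be the transition kernel of \eqref{em}, and put $Tx=x+\eta b(x)$. By It\^o's formula,
\begin{equation}\label{Q}
Q_\eta f(x)=f(Tx)-\sigma(x)^\alpha\int_0^\eta\E\Lambda f(Tx+\sigma(x)L_t)\dif t .
\end{equation}

(i) For small $\eta$ we have $|Tx|^2\le(1-\kappa_1\eta)|x|^2+C\eta$. The function $\Lambda\Phi$ is bounded. Hence, by \eqref{Q} and concavity,
$$
Q_\eta\Phi\le(1-c_2\eta)\Phi+C_2\eta .
$$
The density of $L_\eta$ is $\gtrsim\eta|z|^{-1-\alpha}$ for $|z|\ge1$. So $Q_\eta(x,\cdot)\ge c_3\eta\nu_0$ whenever $\Phi(x)\le8C_2/c_2$, where $\nu_0$ is the uniform law on a fixed distant interval.

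The form of Harris' theorem in \cite{HM} now shows that $Q_\eta$ contracts the total variation distance with weight $1+\frac{c_3}{2C_2}\Phi$. The explicit contraction factor given there is at most $1-\lambda\eta$. This proves (i), and the proof in $\R^d$ is identical.

(ii) Tightness follows from (i). Let $f\in C_c^\infty$, and let $Q^n_\eta$ be the kernel for $b_n$. For fixed $\eta$, $Q_\eta^nf\to Q_\eta f$ boundedly and locally uniformly. If $\eta_n\to0$, then \eqref{Q} shows that $\eta_n^{-1}(Q^n_{\eta_n}f-f)\to\mathscr Lf$ boundedly and locally uniformly. In both cases, pass to the limit in the stationarity equation.

(iii) Almost surely $Y_{\lfloor t/\eta\rfloor}\to X_t$, by the convergence of Euler's polygons for the ODE solved by $X-L$. Let $\pi(b)$ be a limit point of $\mu_\eta$, and pass to the limit in (i).
\end{proof}

\section{Explicit examples for condition $\OO$}\label{B}

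\begin{proposition}
\begin{enumerate}[(i)]
\item If $|b|\lesssim\dist(\cdot,Z)^{1-\alpha}$ on bounded sets, then $\OO$ holds.
\item Let $F\subset[-3,-2]$ be the symmetric Cantor set of dimension $s\in(0,1)$. Let $0<\gamma<1-s$ and $b(x)=-x(\dist(x,F)\wedge1)^\gamma$. Then $\OO$ holds if and only if $s\le\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $F\subset Z$ be compact with $\cp(F)>0$, and let $m\ne0$ be admissible on $F$. Admissible measures satisfy $m(Q)\lesssim|Q|^\alpha$ for all intervals $Q$; see the proof of \cite[Lemma 4.1]{MPV}. Hence
$$
m_\eps\lesssim\eps^{\alpha-1}\one_{F^\eps}\lesssim\one_{F^\eps}/|b| .
$$
Suppose that the integral in \eqref{time} is finite. Then $|F\setminus U|=0$, and dominated convergence gives $m_\eps(\R\setminus U)\to0$. By Lemma \ref{basic}(i), $\cp(U)\gtrsim\|m\|$. Thus $\bt_\pm(F)\gtrsim\|m\|>0$.

(ii) If $s\le\alpha$, then $Z=F\cup\{0\}$ has capacity zero. If $s>\alpha$, then $\cp(F)>0$. By the first bound in \eqref{cantor}, $1/b_+$ is integrable near $F$. Taking $U=\emptyset$ and $V=F^\delta$ with $\delta\to0$ gives $\bt_+(F)=0$.
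\end{proof}

\end{document}
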